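# Disconnection Probabilities among Reliably Connected Terminals Are Asymptotically Planar

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the metric that underlies clustering in an undirected graph with independent uncertain edges, namely the probability that two nodes are disconnected. Suppose that $t$ terminals have pairwise disconnection probabilities at most $\delta$. We prove that these probabilities agree with the distances in a weighted *planar* graph up to an additive error of $t^3\delta^{6/5}/2$, whatever the size and shape of the network. The exponent cannot be raised above $4/3$. For fixed $t$, we determine exactly which rescaled metrics arise as $\delta\to0$. Both results rest on a new correlation inequality for four terminals, valid in every such graph. As applications, when the optimal failure probability is below a sufficiently small inverse polynomial in the number of clustered nodes, we approximate it within $1+\epsilon$ for $k$-median with $k$ centers and for $k$-center with $(1+\epsilon)k$ centers. For fixed $\epsilon$, the running time is polynomial in the input size and the inverse of that probability.

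## 1. INTRODUCTION

In an uncertain graph, each edge exists independently with a given probability, and two nodes are considered close if they are likely to be connected. Ceccarello et al. [5] and Han et al. [13] study the $k$-median and $k$-center problems under this measure. Han et al. observe that $-\ln\Pr[u\sim v]$ is a metric and apply a general-purpose $k$-center algorithm to it. Since that algorithm is optimal for arbitrary metrics, they conjecture that it is optimal for uncertain graphs as well.

Behind the conjecture lies a more basic question: *which metrics can an uncertain graph produce?* When connection is unlikely, it can produce all of them. If each edge $uv$ of a complete graph has probability $e^{-\lambda\rho(u,v)}$ for a metric $\rho$, then $-\lambda^{-1}\ln\Pr[u\sim v]\to\rho(u,v)$ as $\lambda\to\infty$. This paper answers the question at the other end, where connection is likely.

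**Applications.** Engineered networks are designed to operate at this end. When placing gateways, the quantity of interest is the small probability that a node loses its gateway. The nodes to be served may also be a small part of a network that consists mostly of relays.

**Limitations of Prior Art.** The $(1-1/e)$-approximation for $k$-median in [13] cannot certify a failure probability below $1/e$. The $k$-center guarantee in [13] allows about twice the optimal failure probability.

For deterministic networks there is a rich structure theory: minimum cuts form a cactus [8], and near-minimum cuts can be drawn in polygons [2, 3]. It does not apply directly here. The probability of separating two sets of terminals can come from exponentially many cuts through the relays, and the minimum cuts may contribute a negligible part of it.

**Contributions.** First, we prove that any four terminals satisfy
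$$\Pr[ab\nsim cd]\,\Pr[ac\nsim bd]\,\Pr[ad\nsim bc]\le\Pr[a\nsim bcd]\,\Pr[b\nsim acd]\,\Pr[c\nsim abd]\,\Pr[d\nsim abc],$$
where $X\nsim Y$ means that no path joins $X$ to $Y$ (Theorem 1).

Second, we prove that $t$ terminals with pairwise disconnection probabilities at most $\delta$ are within $t^3\delta^{6/5}/2$ of a planar metric (Theorem 3). The error is $o(\delta)$ when $\delta=o(t^{-15})$, and no assumption is made on the relays. An error of order $\delta^{4/3}$ is unavoidable already for six terminals (Theorem 4).

Third, we characterize the rescaled limits for a fixed set of terminals. They are exactly the circular split metrics whose weights are log-supermodular on crossing splits (Theorem 5).

Fourth, we obtain the approximation schemes in Table 1 (Theorems 6 and 7). Their reliability thresholds are far too small for practical use, and we report no experiments.

**Table 1: Failure probability achieved when the optimum is $\eta$**

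| Problem | Source | Centers | Failure probability | Assumption |
|---|---|---|---|---|
| $k$-median | general metrics [22] | $k$ | $(1+2/e+\epsilon)\eta$ | distances known |
| $k$-median | Theorem 6 | $k$ | $(1+\epsilon)\eta$ | $\eta\le c\,\epsilon^5t^{-27}$ |
| $k$-median | Theorem 7 | $k$ | $\eta+\epsilon\delta$ | all pairs fail with probability $\le\delta\le(\epsilon/(k\ln n))^{C}$ |
| $k$-center | [13] | $k$ | $2\eta-\eta^2$ | distances known |
| $k$-center | Theorem 6 | $(1+\epsilon)k$ | $(1+\epsilon)\eta$ | $\eta\le c\,\epsilon^5t^{-27}$ |

Here $c$ and $C$ are absolute constants. Our algorithms are given $\eta$ up to a constant factor (resp. $\delta$). For fixed $\epsilon$, they take time polynomial in the input size and $1/\eta$ (resp. $1/\delta$).

## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E,p)$ be a finite undirected graph with $n$ nodes, possibly with parallel edges. Each edge $e$ exists independently with probability $p(e)$. We write $X\sim Y$ if a path of existing edges joins a node of $X$ to a node of $Y$. The function
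$$d(u,v)=\Pr[u\nsim v]$$
is a pseudometric by the union bound. It differs from the metric $-\ln\Pr[u\sim v]$ of [13] by $O(d^2)$ when $d\le 1/2$.

Fix a set $T\subseteq V$ of $t\ge2$ *terminals*, and call the other nodes *relays*. A *split* of $T$ is a partition into two nonempty *sides*, and we name a split by either side. It is *trivial* if a side is a singleton. Two sides $X,Y$ *cross* if $X\cap Y$, $X\setminus Y$, $Y\setminus X$ and $T\setminus(X\cup Y)$ are all nonempty. Define
$$F_T(S)=\Pr[S\nsim T\setminus S].$$
We drop the subscript when it is clear. For nonnegative weights $\mu$ on the splits, let $\rho_\mu(u,v)$ be the total weight of the splits that separate $u$ from $v$.

DEFINITION 1. *A pseudometric $\rho$ on $T$ is* planar *if $T$ can be mapped to the vertices of a planar graph with positive edge lengths so that $\rho$ is the shortest-path distance.*

DEFINITION 2. *A family of splits is* circular *if $T$ has a cyclic order in which all their sides are arcs.*

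- *It contains an* $\ell$-cycle *($\ell\ge3$) if its restriction to some distinct terminals $o,x_1,\dots,x_\ell$ includes every split $\{x_i,x_{i+1}\}$, with indices modulo $\ell$.*
- *It contains a* comb *if its restriction to some distinct terminals $a_1,a_2,a_3,b_1,b_2,b_3$ includes $\{a_1,a_2,a_3\}$ and every $\{a_i,b_i\}$.*

In the clustering problems we choose $k$ centers in $T$ and assign each terminal to a center. The *failure probability* of a clustering is the average (for $k$-median) or the maximum (for $k$-center) of $d$ between a terminal and its center. When $T=V$, this is one minus the objective of [5, 13].

### 2.2 Existing Results

**A result on conditional correlation.** For a fixed relay $v$ and a side $S$, put
$$\theta(S)=\Pr[v\sim S\mid S\nsim T\setminus S].$$
The following is established by Kozma and Nitzan [16, proof of Lemma 2].

FACT 1. *Assume that all $p(e)<1$. Let $S_1,S_2$ be disjoint and nonempty, with $S=S_1\cup S_2\subsetneq T$. Let $M$ be the event that no two of $S_1,S_2,T\setminus S$ are connected. Then*
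$$\theta(S_1)+\theta(S_2)\le\Pr[v\sim S\mid M]\le\theta(S).$$

It follows from the inequalities of van den Berg, Häggström and Kahn [4]. Given $S_i\nsim T\setminus S_i$, the event $M$ is decreasing in the cluster of $T\setminus S_i$, so it makes $v\sim S_i$ more likely. Given $S\nsim T\setminus S$, it is decreasing in the cluster of $S$, so it makes $v\sim S$ less likely.

**Results on families of splits.**

FACT 2 (Tucker [23]). *A family of splits with no cycle and no comb is circular.*

To obtain this form, fix a root $r$. A family is circular exactly when the sides that avoid $r$ have the consecutive-ones property. After a zero column is added for $r$ and suitable rows are complemented, Tucker's forbidden matrices of types I–III contain cycles, and those of types IV and V contain combs.

Benczúr and Goemans [3] characterize the families that can be drawn in a polygon by excluding two kinds of configurations, which they call 3-cycles and combs. Each is witnessed by at most six elements, and none occurs in a circular family. We use their theorem in the resulting form.

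FACT 3 (Benczúr and Goemans [3]). *Suppose that a family of at least two splits is connected under the crossing relation, and that its restriction to every set of at most six terminals is circular. Then there are a convex polygon, a diagonal for each split, and a placement of the terminals inside the polygon and off the diagonals, such that each diagonal separates the two sides of its split.*

**Results on planar metrics.**

FACT 4. *For fixed $\epsilon>0$, the following hold.*

*(a) For $k$-median in a planar metric with given clients and candidate centers, local search finds a $(1+\epsilon)$-approximation in polynomial time. It uses only the distances [7].*

*(b) Local search finds a $(1+\epsilon)$-approximate minimum hitting set in polynomial time under the following condition. For any disjoint point sets $R$ and $B$, there is a planar bipartite graph between them such that every range meeting both contains the two ends of an edge [20].*

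*(c) The balls of a weighted planar graph have VC-dimension at most $4$ [6, 17].*

## 3. PROVING THE SEPARATION INEQUALITIES

All inequalities in this section are continuous in $p$ when written as products. We may therefore assume that every $p(e)<1$, so that all separation probabilities are positive.

### 3.1 Removing the Relays

Without relays, $-\ln F$ is the cut function for the edge weights $-\ln(1-p(e))$. The next lemma lifts inequalities from that case to all graphs.

For a partition $\pi$ of $T$, let $E_\pi$ be the event that no two blocks are connected. Given real coefficients $c_\pi$, define
$$\Phi(G)=\sum_\pi c_\pi\ln\Pr[E_\pi].$$
For a terminal $a$ and a relay $v$, let $\tau_\pi$ be the probability, given $E_\pi$, that $v$ is connected to a terminal outside the block of $a$.

LEMMA 1. *Suppose that (i) $\Phi\le0$ for all graphs without relays, and (ii) for all $G$, $a$ and $v$,*
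$$\sum_\pi c_\pi\tau_\pi<0\quad\Longrightarrow\quad\sum_\pi c_\pi\tau_\pi^2\le0.$$
*Then $\Phi\le0$ for all graphs.*

PROOF. We use induction on the number of edges. If no edge joins a terminal to a relay, the relays are irrelevant and (i) applies. Otherwise let $e=av$ be such an edge, and regard $\Phi$ as a function of $q=1-p(e)\in[0,1]$. The values $q=0$ and $q=1$ correspond to contracting and deleting $e$. Hence $\Phi(0)\le0$ and $\Phi(1)\le0$ by induction.

The function $P_\pi(q)=\Pr[E_\pi]$ is positive and affine. Its slope is the probability that, in $G-e$, the event $E_\pi$ holds and $v$ is connected to a terminal outside the block of $a$. These two events hold in $G$ exactly when they hold in $G-e$ and $e$ is absent. Thus $qP_\pi'/P_\pi=\tau_\pi$, and for $q>0$,
$$q\,\Phi'(q)=\sum_\pi c_\pi\tau_\pi,\qquad q^2\,\Phi''(q)=-\sum_\pi c_\pi\tau_\pi^2.$$
By (ii), $\Phi''\ge0$ wherever $\Phi'<0$.

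Suppose that $\Phi$ has a positive maximum at $q_0$. Then $0<q_0<1$, $\Phi'(q_0)=0$, and $\Phi'(q_2)<0$ for some $q_2>q_0$. Let $q_1$ be the last zero of $\Phi'$ before $q_2$. On $(q_1,q_2]$ we have $\Phi'<0$ and therefore $\Phi''\ge0$. This gives $\Phi'(q_2)\ge\Phi'(q_1)=0$, a contradiction. □

### 3.2 Four Terminals

THEOREM 1. *For every uncertain graph and every partition of $T$ into nonempty sets $A,B,C,D$,*
$$F(A\cup B)\,F(A\cup C)\,F(A\cup D)\le F(A)\,F(B)\,F(C)\,F(D).\tag{1}$$

PROOF. Identifying the nodes within each of the four sets changes none of these probabilities. So let $T=\{a,1,2,3\}$, and let $\Phi$ be the logarithm of the left side divided by the right side.

Without relays, each edge is cut by two splits on the left and two on the right. Hence $\Phi=0$, which gives condition (i).

By symmetry, it suffices to check (ii) at $a$. Write $\theta_i,\theta_{ij},\theta_{123}$ for the values of $\theta$ on subsets of $\{1,2,3\}$. For $h=1,2$,
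$$\sum_\pi c_\pi\tau_\pi^h=\theta_{12}^h+\theta_{13}^h+\theta_{23}^h-\theta_1^h-\theta_2^h-\theta_3^h-\theta_{123}^h.$$
For $\{i,j,l\}=\{1,2,3\}$, put $y_l=\theta_{ij}-\theta_i-\theta_j$, which is nonnegative by Fact 1. Put $\sigma=\sum_i(\theta_i+y_i)\ge0$. The expression for $h=1$ equals $\sigma-\theta_{123}$. If it is negative, then $\theta_{123}^2>\sigma^2$, and the expression for $h=2$ is at most
$$\sum_{i<j}\theta_{ij}^2-\sum_i\theta_i^2-\sigma^2=-2\sum_i\theta_iy_i-2\sum_{i<j}y_iy_j\le0.$$
Lemma 1 completes the proof. □

It matters that the failing objects are edges. If four terminals hang from one hub node that fails with probability $q\in(0,1)$, then (1) would read $q^3\le q^4$.

### 3.3 Three Terminals

We also need to know that a failure rarely leaves the terminals in three pieces.

THEOREM 2. *Let $T=\{a,b,c\}$ and $\alpha=(3+\sqrt3)/2$. The probability $P$ that the terminals lie in three different components satisfies*
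$$P^\alpha\le F(a)F(b)F(c).$$
*In particular, if $d\le\delta$ on $T$, then $P\le\delta^{3-\sqrt3}$.*

PROOF. Let $\Phi=\alpha\ln P-\ln(F(a)F(b)F(c))$. Without relays, $P^2=F(a)F(b)F(c)$. Condition (i) follows because $\alpha\ge2$.

By symmetry we check (ii) at $a$. Let $\tau$ be the probability that $v\sim\{b,c\}$, given that the terminals are pairwise disconnected. Let $s=\theta(b)+\theta(c)$, so that $s\le\tau$ by Fact 1. The premise of (ii) says that $\theta(\{b,c\})>\alpha\tau-s\ge0$. Therefore
$$\theta(\{b,c\})^2+\theta(b)^2+\theta(c)^2\ge(\alpha\tau-s)^2+\frac{s^2}{2}\ge\Big((\alpha-1)^2+\frac12\Big)\tau^2=\alpha\tau^2.$$
The second inequality holds because the middle expression is nonincreasing in $s$ on $[0,\tau]$. This is the conclusion of (ii). Finally, $3/\alpha=3-\sqrt3$. □

### 3.4 Cycles and Combs

LEMMA 2. *(a) If $X$ and $Y$ cross, then $F(X)F(Y)\le F(X\cap Y)F(X\cup Y)$.*

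*(b) If $T=\{o,x_1,\dots,x_\ell\}$ with $\ell\ge3$, then $\prod_{i=1}^\ell F(\{x_i,x_{i+1}\})\le\prod_{x\in T}F(x)$.*

*(c) If $T=\{a_1,a_2,a_3,b_1,b_2,b_3\}$ and $H=\{a_1,a_2,a_3\}$, then $F(H)^2\prod_{i=1}^3F(\{a_i,b_i\})\le\prod_{x\in T}F(x)$.*

PROOF. Let $f=-\ln F$ and $f(T)=0$. For disjoint nonempty $X,Y$, put
$$I(X,Y)=f(X)+f(Y)-f(X\cup Y).$$
Separating both $X$ and $Y$ from their complements separates $X\cup Y$ from its complement. Decreasing events are positively correlated [14], so $I\ge0$.

(a) Apply (1) with $A=X\cap Y$, $B=X\setminus Y$ and $C=Y\setminus X$. Then use $F(A\cup D)=F(B\cup C)\ge F(B)F(C)$.

(b) Write $f[i,j]=f(\{x_i,\dots,x_j\})$ and $\Delta_j=f(\{x_j,x_{j+1}\})-f(x_j)$. For $1\le i\le j<\ell$,
$$f[i,j+1]\le f[i,j]+\Delta_j.\tag{2}$$
This is an equality when $i=j$, and it follows from (a) otherwise. Applying (1) to $\{x_1\}$, $\{x_2,\dots,x_{\ell-1}\}$, $\{x_\ell\}$ and $\{o\}$ gives
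$$f(o)\le\big(f[1,\ell-1]-f(x_1)\big)+\big(f[2,\ell]-f[2,\ell-1]\big)+\Delta_\ell.$$
By (2), the right side is at most $\Delta_1+\dots+\Delta_\ell$. This is (b).

(c) For disjoint nonempty $X,Y,Z$, we have $I(X,Y\cup Z)\ge I(X,Y)+I(X,Z)$. This is an equality if $X\cup Y\cup Z=T$, and it is (1) otherwise. Using it in both arguments,
$$2f(H)=I(H,T\setminus H)\ge\sum_{i,j}I(a_i,b_j)\ge\sum_iI(a_i,b_i).$$
This is (c). □

## 4. CHARACTERIZING THE DISCONNECTION METRIC

Throughout this section, $d\le\delta<1$ on $T$. Every split of every $U\subseteq T$ then has $F_U\le\delta$. Restricting a split to a subset that meets both sides can only increase $F$. Lemma 2 therefore gives
$$\prod_{i=1}^\ell F_T(S_i)\le\delta^{\ell+1},\qquad F_T(H)^2\prod_{i=1}^3F_T(S_i)\le\delta^6\tag{3}$$
for splits of $T$ that form an $\ell$-cycle or a comb, respectively.

Let $W(S)$ be the probability that the components partition $T$ into exactly $S$ and $T\setminus S$. Let $\beta$ be the probability that $T$ meets at least three components. Then
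$$W\le F\le W+\beta,\qquad\rho_W\le d\le\rho_W+\beta,\qquad\beta\le\binom t3\delta^{3-\sqrt3},\tag{4}$$
where the last bound comes from Theorem 2. Note that $3-\sqrt3>6/5$.

### 4.1 Approximation by a Planar Metric

Call a split $S$ of $U\subseteq T$ *heavy* if $F_U(S)>\delta^{6/5}$, and *light* otherwise. By (3), the heavy splits contain no comb and no cycle of length 3, 4 or 5. We first draw the heavy splits in the plane, and then show that the light ones are negligible in total.

LEMMA 3. *If $\mu\ge0$ is supported on heavy splits, then $\rho_\mu$ is planar.*

PROOF. By Fact 2, the restriction of the support to at most six terminals is circular. We use induction on the number of *classes*, meaning the connected components of the support under crossing.

Suppose that there is at most one class. A support with at most one split is realized by a point or an edge. Otherwise, take the polygon of Fact 3 and create a vertex for each cell into which the diagonals cut it. Join two cells that share a segment of the diagonal of $S$ by an edge of length $\mu(S)$. This graph is planar. Every path between two cells crosses all diagonals that separate them, and a generic straight segment crosses only those, once each. The distances are thus $\rho_\mu$.

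Now suppose that there are several classes. Fix a root terminal and represent each split by the side that avoids it. Sides that do not cross are then nested or disjoint. Let $U(\Gamma)$ be the union of the members of a class $\Gamma$. We use the following observation.

(∗) *If a side $X$ of another class contains a member of $\Gamma$, then $X\supseteq U(\Gamma)$.*

Indeed, let $Y\subseteq X$ be in $\Gamma$ and let $Y'$ cross $Y$. Then $Y'$ meets $X$, does not cross it, and does not contain it. Hence $Y'\subseteq X$, and (∗) follows by connectivity.

Choose $\Gamma$ with $U=U(\Gamma)$ of minimum size, preferring a class with more than one member in case of a tie. We claim that every side $X$ of another class $\Gamma'$ contains $U$ or avoids it. If not, (∗) implies $X\subsetneq Y$ for some $Y\in\Gamma$. By (∗) again, $U(\Gamma')\subseteq Y\subseteq U$, and minimality makes these sets equal. Then $\Gamma=\{Y\}$, whereas $\Gamma'$ has more than one member. This contradicts the tie-breaking rule.

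Write $\rho_\mu=\rho_1+\rho_2$, where $\rho_1$ is the contribution of $\Gamma$. Both are planar by induction. The graph for $\rho_1$ maps $T\setminus U$ to one vertex, and by the claim the graph for $\rho_2$ maps $U$ to one vertex. Identify these two vertices. Place $U$ as in the first graph and $T\setminus U$ as in the second. The resulting graph is planar and realizes $\rho_\mu$. □

LEMMA 4. *A set of $j$ terminals has at most $\binom j2$ heavy splits. The light splits of $T$ satisfy $\sum_SW(S)\le t^3\delta^{6/5}/3$.*

PROOF. Consider the heavy sides that avoid a fixed root, together with the empty set. If they shattered three terminals, those terminals and the root would carry a 3-cycle. By the Sauer–Shelah lemma, there are at most $(j-1)+\binom{j-1}2=\binom j2$ nonempty such sides.

Order the terminals, and let $T_j$ consist of the first $j$. For a light split $S$ of $T$, take the least $j$ such that $S$ restricts to a light split $S_j$ of $T_j$. Then $S$ either does not split $T_{j-1}$ or restricts to a heavy split of it. For each $j$, this leaves at most $1+2\binom{j-1}2\le(j-1)^2$ possibilities for $S_j$.

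Whenever the terminals fall apart along $S$, the event $S_j\nsim T_j\setminus S_j$ occurs. Each such event has probability at most $\delta^{6/5}$. The union bound gives $\sum_{j=2}^t(j-1)^2\delta^{6/5}\le t^3\delta^{6/5}/3$. □

THEOREM 3. *Let $T$ be a set of $t$ nodes of an uncertain graph, with $d\le\delta<1$ on $T$. There is a planar pseudometric $\rho$ such that, for all $u,v\in T$,*
$$\rho(u,v)\le d(u,v)\le\rho(u,v)+\tfrac12t^3\delta^{6/5}.$$
*One can take $\rho=\rho_\mu$, where $\mu$ is $W$ restricted to the heavy splits.*

PROOF. Planarity is Lemma 3. By (4) and Lemma 4, we have $0\le d-\rho_\mu\le(t^3/6+t^3/3)\delta^{6/5}$. □

### 4.2 A Limit on the Exponent

THEOREM 4. *For arbitrarily small $\delta$, there is an uncertain graph on six nodes with $d\le\delta$ such that every planar pseudometric differs from $d$ by $\Omega(\delta^{4/3})$ on some pair.*

PROOF. Take $K_{3,3}$ with edge failure probability $q$. Its cuts with at most four edges isolate either one node (three edges) or two adjacent nodes (four edges). The union of two such cuts has at least five edges. Hence $d=2q^3+4q^4+O(q^5)$ for adjacent nodes and $d=2q^3+6q^4+O(q^5)$ for distinct nonadjacent nodes. Put $\delta=3q^3$.

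Suppose that a planar $\rho$ is within $q^4/2$ of $d$. Let $ux$ and $vy$ be disjoint edges, with $u$ and $v$ in the same color class. For small $q$,
$$\rho(u,v)+\rho(x,y)>\rho(u,x)+\rho(v,y).$$
In the planar graph, a shortest $u$–$x$ path and a shortest $v$–$y$ path therefore share no vertex. Shortest paths for the nine edges give a drawing of $K_{3,3}$ in which disjoint edges never meet. This contradicts the Hanani–Tutte theorem [24]. □

### 4.3 The Exact Limits

Fix $T$. Call $\rho$ a *reliable limit* if there are uncertain graphs $G_j$ containing $T$, of any sizes, and numbers $\delta_j\to0$ such that $d_{G_j}/\delta_j\to\rho$ on $T$. Call nonnegative split weights $\mu$ *admissible* if their support is circular and
$$\mu(X)\mu(Y)\le\mu(X\cap Y)\mu(X\cup Y)\quad\text{for all crossing sides }X,Y.\tag{5}$$

THEOREM 5. *A pseudometric on $T$ is a reliable limit if and only if it equals $\rho_\mu$ for an admissible $\mu$.*

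The construction uses the next lemma. Its case distinction follows the usual decomposition behind the cactus representation [8, 10].

LEMMA 5. *Let $\mu$ be admissible and positive on all trivial splits. For all large $\lambda$, there are weights $w_\lambda\ge0$ on the pairs of $T$ with two properties:*

1. *Every $S$ in the support of $\mu$ has cut weight $g(S):=\lambda-\ln\mu(S)$.*
2. *The weights $w_\lambda/\lambda$ converge, and in the limit every other split has cut weight greater than $1$.*

PROOF. Let $\Sigma$ be the support. By (5), if two sides in $\Sigma$ cross, then their intersection, union and differences belong to $\Sigma$. We use induction on $t$.

*Case 1: all splits in $\Sigma$ are trivial.* For $t=2$, use one edge. For $t\ge3$, put $w_\lambda(x,y)=\lambda/(t-1)+b(x,y)$, where $\sum_yb(x,y)=-\ln\mu(x)$ for every $x$. These equations are solvable because $K_t$ is connected and not bipartite. A nontrivial split requires $t\ge4$ and has limiting weight at least $2(t-2)/(t-1)>1$.

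*Case 2: some nontrivial split $\{A,B\}\in\Sigma$ is crossed by no member of $\Sigma$.* Collapse $B$ to a point $*$ and keep the weights of the sides contained in $A$. This is a smaller instance of the lemma, and we let $w_A$ solve it. Define $w_B$ in the same way. The point $*$ has weighted degree $g(A)$ in both.

Keep the weights inside $A$ and inside $B$, and put
$$w_\lambda(x,y)=w_A(x,*)\,w_B(y,*)/g(A)\qquad(x\in A,\ y\in B).$$
Every side contained in $A$ or in $B$ keeps its cut weight. It remains to treat a side $X$ that crosses $A$, and we work with the limiting weights.

Let $z_A$ be the weight between $X\cap A$ and $A\setminus X$. Both sets have cut weight at least 1, and these two cut weights sum to $2z_A+1$. Thus $z_A\ge1/2$, with equality only if each set sends weight $1/2$ to $*$. The same holds for $z_B$. So either $z_A+z_B>1$, or $z_A+z_B=1$ and the pairs between $A$ and $B$ add $1/2$ to the cut of $X$.

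*Case 3: $\Sigma$ has a nontrivial split, and every such split is crossed by a member of $\Sigma$.* Number the terminals in the cyclic order, and write $[i,j]$ for an arc. We first show that $\Sigma$ contains all proper arcs.

We claim that every consecutive pair inside a nontrivial side $X\in\Sigma$ belongs to $\Sigma$. We use induction on $|X|$, the case $|X|=2$ being clear. A crossing side divides $X$ into two arcs $X_1=[s,i]$ and $X_2=[i+1,e]$ of $\Sigma$. By induction, only the pair $\{i,i+1\}$ is in question.

By symmetry, assume $|X_1|\ge2$. Choose a side $Z\in\Sigma$ that crosses $X_1$ and contains $i$. Since $Z$ is an arc, $s\notin Z$ and $i+1\in Z$. If $Z\not\subseteq X$, then $Z\supseteq X_2$, so $X\cup Z=X_1\cup Z\ne T$ and $Z$ crosses $X$. Whether or not $Z\subseteq X$, the set $Z\cap X$ is therefore a member of $\Sigma$. It contains $\{i,i+1\}$ and is smaller than $X$, which proves the claim.

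Two crossing arcs have no common boundary. Hence every consecutive pair lies in a side of one of them and belongs to $\Sigma$. Repeated unions with consecutive pairs give all proper arcs.

Set $g(\emptyset)=g(T)=0$, and define
$$w_\lambda(i,j)=\tfrac12\big(g([i,j-1])+g([i+1,j])-g([i+1,j-1])-g([i,j])\big),$$
where $[i+1,j-1]$ is empty if $j=i+1$. Taking complements shows that this is symmetric in $i$ and $j$. For any pair weights, the same formula recovers them from the cut weights of the arcs. There are $\binom t2$ pairs and $\binom t2$ splits into arcs, so the two linear maps are mutually inverse. This gives property 1.

For nonconsecutive $i,j$, the weight is independent of $\lambda$ and is nonnegative by (5). For consecutive $i,j$, it is $\lambda/2+O(1)$. The limit is a cycle with edge weights $1/2$, in which a split that is not an arc has weight at least 2. □

PROOF OF THEOREM 5. Suppose that $d_{G_j}/\delta_j\to\rho$. Then $d_{G_j}=O(\delta_j)$ on $T$. Along a subsequence, $F_{G_j}(S)/\delta_j$ converges to some $\mu(S)$ for every $S$. By (4), $\rho=\rho_\mu$. Lemma 2(a) gives (5). By (3), the support contains no cycle and no comb, so it is circular by Fact 2.

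Conversely, let $\mu$ be admissible. Raising the weights of trivial splits preserves admissibility, and the set of reliable limits is closed. We may therefore assume that Lemma 5 applies. On the node set $T$, let the edge $xy$ fail with probability $e^{-w_\lambda(x,y)}$. Then $e^\lambda F(S)\to\mu(S)$ for every split. In particular $d=O(e^{-\lambda})$, and (4) gives $e^\lambda d\to\rho_\mu$. □

### 4.4 Comparison with Existing Work

The algorithms of [5, 13] use the multiplicative triangle inequality as their geometric input. Theorem 5 lists all the constraints that hold in the reliable limit. Its proof also shows that relays produce no additional limits.

The threshold $6/5$ is the one that Benczúr [2] found for near-minimum cuts. Without relays, $-\ln F$ is a cut function and his theorem already describes the heavy splits. Theorem 1 is what allows an arbitrary set of relays, and it does so with no loss in the threshold.

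## 5. SOLVING THE CLUSTERING PROBLEMS

### 5.1 Sampling a Planar Model

Algorithm 1 computes a planar approximation from random samples. It does not construct a drawing, because local search needs only the distances.

```
Algorithm 1: PlanarModel(G, U, δ)
1  Draw ⌈(|U| + 3 ln n) · δ^(−12/5)⌉ random samples of G
2  foreach split S of U that occurs in a sample do
3      w(S) ← fraction of samples that partition U into exactly S and U∖S
4      if w(S) ≤ 2δ^(6/5) then w(S) ← 0
5  return ρ_w
```

LEMMA 6. *Suppose that $d\le\delta<1$ on $U$. With probability at least $1-n^{-3}$, Algorithm 1 returns a planar pseudometric within $2|U|^3\delta^{6/5}$ of $d$.*

PROOF. By Hoeffding's inequality and a union bound over the splits, all frequencies are within $\delta^{6/5}$ of $W$ with the stated probability. A retained split then has $F\ge W>\delta^{6/5}$, so Lemma 3 applies. Each of the at most $\binom{|U|}2$ heavy splits has $|w(S)-W(S)|\le3\delta^{6/5}$. Adding the error of Theorem 3 gives the bound. □

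### 5.2 Approximating the Optimal Failure Probability

THEOREM 6. *Fix $\epsilon\in(0,1]$. Suppose we are given a number $\eta>0$ such that the optimal failure probability $\eta^*$ for clustering $t$ terminals satisfies $\eta^*\le\eta\le(\epsilon/24)^5t^{-27}$. In time polynomial in the input size and $1/\eta$, and with probability at least $1-1/n$, we can find:*

*(a) for $k$-median, $k$ centers with failure probability at most $(1+\epsilon)\eta^*+\epsilon\eta$;*

*(b) for $k$-center, at most $(1+\epsilon)k$ centers with failure probability at most $\eta^*+\epsilon\eta$.*

No bound is required on $d$ between terminals in different clusters.

PROOF. By sampling, estimate all distances in $T$ to within $t\eta$, with error probability at most $n^{-2}$. Link two terminals if their estimate is at most $2t\eta$, and call the resulting connected sets *groups*. In an optimal clustering, every terminal is within $t\eta$ of its center, so the two belong to the same group. Each group has diameter at most $\delta=3t^2\eta$.

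Run Algorithm 1 on every group. Join one terminal of each group to a new vertex by an edge of length 1. This defines a planar pseudometric $\rho$ on $T$. Put
$$\gamma=2t^3\delta^{6/5}\le8t^{27/5}\eta^{6/5}\le\epsilon\eta/3.$$
By Lemma 6, $d\le\rho+\gamma$ for all pairs, and $\rho\le d+\gamma$ within groups. The optimum under $\rho$ is therefore at most $\eta^*+\gamma$.

(a) Apply Fact 4(a) to $\rho$. The failure probability is at most $(1+\epsilon)(\eta^*+\gamma)+\gamma$.

(b) Merge terminals at $\rho$-distance zero. For each value $r$ of $\rho$, apply Fact 4(b) to the balls of radius $r$ around the terminals. Return the solution for the least $r$ that yields at most $(1+\epsilon)k$ centers. Then $r\le\eta^*+\gamma$, and the failure probability is at most $\eta^*+2\gamma$.

The condition of Fact 4(b) follows from the standard Voronoi argument (cf. [11]). In a planar graph realizing $\rho$, contract the Voronoi cells of $R\cup B$, with ties broken consistently. Keep the edges between $R$ and $B$.

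Suppose that the ball around $x$ meets both sets. By symmetry, let $x$ lie in a cell of $R$. A shortest path from $x$ to a point $b\in B$ of the ball has an edge from a cell of $R$ to a cell of $B$. If $y$ is either end of this edge and $s$ is the site of its cell, then
$$\rho(x,s)\le\rho(x,y)+\rho(y,s)\le\rho(x,y)+\rho(y,b)\le r.$$
So both sites lie in the ball. □

### 5.3 Clustering a Large Reliable Graph

For $k$-median, the threshold can be made polylogarithmic in the number of clustered nodes, at the price of an additive guarantee. The reason is that Theorem 3 applies to a small sample of nodes, with all other nodes acting as relays.

THEOREM 7. *There is an absolute constant $C$ with the following property. Fix $\epsilon\in(0,1/2]$, and let $T=V$ and $n\ge3$. Suppose we are given $\delta>0$ with $d\le\delta\le(\epsilon/(k\ln n))^C$ on $V$. In time polynomial in the input size and $1/\delta$, and with probability at least $1-1/n$, we can find $k$ centers whose $k$-median failure probability is at most $\eta^*+\epsilon\delta$.*

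PROOF. Let $\xi=\epsilon/14$. Sample a multiset $Y$ of $s=\lceil(k+1)\xi^{-2}\ln n\rceil$ uniform nodes. By Hoeffding's inequality, except with probability $2n^{-3}$, every set of at most $k$ centers has average costs on $Y$ and on $V$ within $\xi\delta$ of each other.

Estimate all distances to within $\xi\delta/2$, with error probability at most $n^{-3}$. Choose a maximal $Z\subseteq V$ in which any two nodes differ by more than $5\xi\delta$ in their estimated distance to some $y\in Y$. Every node then has a representative in $Z$ whose true distances to $Y$ are within $6\xi\delta$ of its own. Any two nodes of $Z$ differ by more than $4\xi\delta$ in some true distance to $Y$.

Put $M=\lceil(2s/\xi+1)^4\rceil$, and choose $C$ so that $2(M+1+s)^3\delta^{1/5}\le\xi$. We claim that $|Z|\le M$.

Otherwise, apply Theorem 3 to $Y$ and $M+1$ nodes of $Z$. In the resulting planar graph, attach to each $y\in Y$ a leaf at distance $2\delta-j\xi\delta$ for every integer $0\le j\le1/\xi$. The ball of radius $2\delta$ around $z$ contains this leaf exactly when $\rho(z,y)\le j\xi\delta$. Hence the $M+1$ balls have distinct traces on the at most $2s/\xi$ leaves. Fact 4(c) and the Sauer–Shelah lemma allow at most $M$ traces, which proves the claim.

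Now run Algorithm 1 on $Y\cup Z$; its error is at most $\xi\delta$. Apply Fact 4(a) with accuracy $\xi$, clients $Y$ and candidates $Z$. Add arbitrary centers if fewer than $k$ are used, and assign each node by the estimated distances.

In units of $\xi\delta$, the losses are 2 for passing between $V$ and $Y$, 6 for moving the centers into $Z$, 2 for passing between $d$ and the planar model, 2 for local search, and 1 for the assignment. Their sum is less than $\epsilon\delta$. □

### 5.4 Comparison with Existing Work

For general metrics with specified candidate centers, the best polynomial-time ratio for $k$-median is $1+2/e$ unless P = NP [22]. Theorem 6(a) goes below it under the stated reliability assumption.

For $k$-center, Han et al. [13] show that matching the optimum on all uncertain graphs requires $\Omega(k\log n)$ centers unless P = NP. On reliable instances, Theorem 6(b) comes arbitrarily close to the optimal failure probability with $(1+\epsilon)k$ centers. Because it uses extra centers and covers only those instances, it does not refute their conjecture.

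## 6. RELATED WORK

The additive analogue of (1) for minimum cuts is classical. Inequalities of this kind underlie the polygon representation [2, 3], and the same inequality is known in physics as monogamy of mutual information [15]. The count $\binom j2$ in Lemma 4 matches the bounds for weakly compatible splits [1] and for cuts below $4/3$ of the minimum [21]. Circular split metrics were studied by Bandelt and Dress [1]. Counting distance vectors in planar graphs by VC-dimension, as in Theorem 7, follows Li and Parter [18].

On the probabilistic side, our inputs are the inequalities of [4, 14] and the lemma of Kozma and Nitzan [16]. Lemma 2(a) can also be derived directly from [4]. Varying one edge between deletion and contraction is a familiar device in percolation. Gladkov [12] bounds the probability that three nodes are all connected in terms of the pairwise connection probabilities, and proves a different inequality for the probability that they are all separated. We have not found Theorem 1 or Theorem 2 in the literature.

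Feng, Fu and Guo [9] give a fully polynomial randomized approximation scheme for $\Pr[u\sim v]$. They also show that approximating $d(u,v)$ with small relative error is #BIS-hard. Our algorithms estimate $d$ by plain sampling, which accounts for the factors $1/\eta$ and $1/\delta$ in their running times. Other clustering objectives for uncertain graphs are studied in [19].

## 7. CONCLUSION

We have shown that the disconnection probabilities among a fixed number of reliably connected terminals are asymptotically planar, and we have identified all of their rescaled limits. The main tool is a four-terminal inequality that holds for every uncertain graph. The structure gives approximation schemes for clustering sufficiently reliable instances.

Three questions remain open. The first is whether the factor $t^3$ in Theorem 3 can be removed, and where the best exponent lies between $6/5$ and $4/3$. The second is whether Theorem 6(b) holds with exactly $k$ centers. The third is whether $-\ln F_T$ is always the terminal minimum-cut function of some deterministic network.
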